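\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\out}{\partial^{>}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\eset}{end}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\title{Exact outer limits of subdifferentials\\ for minima of lower-$C^1$ functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eberhard, Roshchina and Sang estimated the outer limit of subdifferentials of a
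min-max type function from inside by a set built from exposed faces. We complete
their inclusion to an exact first-order formula for finite minima of lower-$C^1$
functions: the faces have to be collected along the level set and then stretched
away from zero. The formula holds whenever the function has a local error bound
and the faces of different pieces are separated, the second condition being void
for a single piece. We also prove that the original inclusion, in its closed form,
is an equality for almost all linear perturbations of the pieces, and we
characterise the sets that occur as outer limits of lower-$C^1$ functions with a
prescribed subdifferential.
\end{abstract}

\section{Introduction}

Outer limits of subdifferentials are a standard tool for estimating error bounds.
Consider a continuous function $f$ on an open set $X\subseteq\R^n$, a point
$\bar x\in X$, and the set $S=\{x\in X\,|\,f(x)\le f(\bar x)\}$. The function has a
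local error bound at $\bar x$ when the modulus
\[
\Er f(\bar x)=\liminf_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}
\frac{f(x)-f(\bar x)}{\dist(x,S)}
\]
is positive. With $\partial$ denoting the Fr\'echet subdifferential, one has
(see \cite{FHKO})
\begin{equation}\label{eq:er}
\Er f(\bar x)\ge\dist(0,\out f(\bar x)),\qquad\text{where}\quad
\out f(\bar x):=\Limsup_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}\partial f(x).
\end{equation}
For lower-$C^1$ functions this is an equality \cite{LMY18}. One would therefore like
to find the set $\out f(\bar x)$ without examining all points outside of $S$.

C\'anovas, Henrion, L\'opez and Parra \cite{CHLP} computed this set for maxima of
finitely many affine functions, and bounded it from both sides for maxima of smooth
ones. Eberhard, Roshchina and Sang \cite[Theorem~1 and Corollary~1]{ERS} treated
finite minima $f=\min_{i\in I}f_i$ of functions with sublinear Hadamard directional
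derivatives. Put $I(z)=\{i\,|\,f_i(z)=f(z)\}$ and
$I(z,p)=\{i\in I(z)\,|\,f_i'(z;p)=f'(z;p)\}$. Their result reads
\begin{equation}\label{eq:ERS}
\cl\Lambda(\bar x)\subseteq\out f(\bar x),\qquad\text{where}\quad
\Lambda(z):=\bigcup_{\substack{\|p\|=1\\ f'(z;p)>0}}\ \bigcap_{i\in I(z,p)}
\Argmax_{v\in\partial f_i(z)}\langle v,p\rangle .
\end{equation}
They obtained equality for piecewise affine functions and for minima of sublinear
functions at zero, and showed that it can fail for quadratic data. Li, Meng and Yang
\cite[Lemma~3.1]{LMY23} extended the inclusion to all lower semicontinuous functions
by means of the subderivative. For the functions above their estimate is again
$\cl\Lambda(\bar x)$, so the gap is unchanged. Recently Camacho \cite{Cam} proposed
a second-order formula for maxima of convex $C^2$ functions. It is derived along
rays, and can miss a part of the outer limit (see Example~\ref{eg:known}).

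In this paper we identify what is missing from \eqref{eq:ERS} when the pieces $f_i$
are lower-$C^1$. This class contains the finite convex functions and the maxima of
compact families of $C^1$ functions. Our main result, Theorem~\ref{thm:main},
recovers the whole of $\out f(\bar x)$ in two steps: take the limits of the faces
that appear in $\Lambda(z)$ as $z\to\bar x$ along the level set, and stretch them
radially within the sets $\partial f_i(\bar x)$. For a single lower-$C^1$ function
with a local error bound this gives
\begin{equation}\label{eq:single}
\out f(\bar x)=\partial f(\bar x)\cap\,[1,\infty)
\Limsup_{\substack{z\to\bar x\\ f(z)=f(\bar x)}}\eset\partial f(z).
\end{equation}
Here $\eset C=\{v\in C\,|\,\lambda v\notin C\ \forall\lambda>1\}$ is the end set,
introduced by Hu \cite{Hu05} and used in \cite{Hu07} to characterise error bounds
for convex inequalities. For several pieces we also need a separation condition on
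the sets $\partial f_i(\bar x)$. Our hypotheses are stronger than those needed for
the inclusion \eqref{eq:ERS}, and Example~\ref{eg:hyp} shows that none of them can
be omitted. For convex functions we give a version that needs no error bound
(Theorem~\ref{thm:convex}).

We then ask how much the sets $\partial f_i(\bar x)$ alone say about the outer
limit. Theorem~\ref{thm:generic} shows that \eqref{eq:ERS} is an equality for almost
all linear perturbations of arbitrary lower-$C^1$ pieces, and
Theorem~\ref{thm:class} lists all possible outer limits for a single piece.

We use the Euclidean norm, with closed unit ball $\Ball$ and unit sphere $\Sph$. For
$T\subseteq\R$ and $A\subseteq\R^n$ we write $TA=\{ta\,|\,t\in T,\ a\in A\}$. In
outer limits taken along the level set the choice $z=\bar x$ is allowed.

\section{Preliminaries}

A function $g:X\to\R$ is \emph{lower-$C^1$} if near every point it can be written as
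$g(x)=\max_{w\in W}G(x,w)$, where $W$ is compact and $G$, $\nabla_xG$ are jointly
continuous. Such a function is locally Lipschitz and regular,
\begin{equation}\label{eq:danskin}
\partial g(x)=\co\{\nabla_xG(x,w)\,|\,G(x,w)=g(x)\},
\end{equation}
and the Hadamard derivative $g'(x;\cdot)$ is the support function of $\partial g(x)$
\cite[Theorem~10.31]{RW}. The mapping $\partial g$ is locally bounded and has closed
graph. By \eqref{eq:danskin} and the uniform continuity of $\nabla_xG$, for every
$z\in X$ and $\delta>0$ there is a neighbourhood $V$ of $z$ such that
\begin{equation}\label{eq:sub}
g(y)\ge g(x)+\langle v,y-x\rangle-\delta\|y-x\|
\qquad\forall x,y\in V,\ v\in\partial g(x);
\end{equation}
this property goes back to Spingarn \cite{Sp}.

We use three more standard facts about a lower-$C^1$ function $g$. First, by the
mean value theorem \cite[Theorem~2.3.7]{Cl}, $g(y)-g(x)=\langle v,y-x\rangle$ for a
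subgradient $v$ at some point of the segment $[x,y]\subset X$. Second, if $\psi$ is
finite and convex and $g+\psi$ has a local minimum at $x$, then
$0\in\partial g(x)+\partial\psi(x)$. Third, $g^+=\max\{g,0\}$ is lower-$C^1$, and
$\partial g^+(x)$ equals $\partial g(x)$, $[0,1]\partial g(x)$ or $\{0\}$ according
as $g(x)$ is positive, zero or negative.

From now on
\begin{equation}\label{eq:min}
f=\min_{i\in I}f_i,\qquad I\text{ finite},\quad f_i:X\to\R\text{ lower-}C^1 .
\end{equation}
All questions are local, so we discard the inactive pieces and normalise:
\[
\bar x=0,\qquad f_i(0)=0\quad\forall i\in I .
\]
We abbreviate
\[
C_i=\partial f_i(0),\qquad \sigma_i(p)=\max_{v\in C_i}\langle v,p\rangle,\qquad
F_i(p)=\Argmax_{v\in C_i}\langle v,p\rangle=\partial\sigma_i(p),
\]
and $h=f'(0;\cdot)=\min_i\sigma_i$. A pair $(p,i)\in\Sph\times I$ is called
\emph{admissible} if $\sigma_i(p)=h(p)\ge0$. We write $x_k\to_p0$ if
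$0\ne x_k\to0$ and $x_k/\|x_k\|\to p$. Since $f\le f_i$, we have
$\partial f(x)\subseteq\partial f_i(x)$ for every $i\in I(x)$, with equality if
$I(x)=\{i\}$.

\begin{proposition}\label{prop:face}
Let $x_k\to_p0$, $v_k\in\partial f_i(x_k)$ and $v_k\to v$. Then $v\in F_i(p)$. If in
addition $f_i(x_k)=f(x_k)>0$ for all $k$, then $(p,i)$ is admissible.
\end{proposition}
\begin{proof}
The graph of $\partial f_i$ is closed, so $v\in C_i$. By \eqref{eq:sub},
$0\ge f_i(x_k)-\langle v_k,x_k\rangle-o(\|x_k\|)$, which gives
$\langle v,p\rangle\ge\sigma_i(p)$. For the second claim divide
$f_i(x_k)=f(x_k)>0$ by $\|x_k\|$ and pass to the limit.
\end{proof}

The next statement is a variant of \cite[Lemma~1]{ERS} with a moving base point. We
prove it with the same quadratic penalty.

\begin{proposition}\label{prop:move}
Let $g$ be lower-$C^1$ near $z$, and let $x_k\to z$, $v_k\in\partial g(x_k)$,
$d\in\Sph$ and $0<s_k\to0$ satisfy
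\begin{equation}\label{eq:flat}
g(x_k+s_kd)-g(x_k)-s_k\langle v_k,d\rangle=o(s_k).
\end{equation}
Then for large $k$ there are $x_k'=x_k+s_kd+o(s_k)$ and $v_k'\in\partial g(x_k')$
with $v_k'-v_k\to0$. Condition \eqref{eq:flat} holds in particular if $x_k=z$ and
$v_k$ maximises $\langle\cdot,d\rangle$ on $\partial g(z)$.
\end{proposition}
\begin{proof}
By \eqref{eq:sub}, the function
$\varphi_k(x)=g(x)-g(x_k)-\langle v_k,x-x_k\rangle$ is bounded below by $-o(s_k)$ on
the ball $x_k+s_kd+s_k\Ball$. Its value at the centre is $o(s_k)$. Hence a minimiser
$x_k'$ of $\varphi_k(x)+\|x-x_k-s_kd\|^2/(2s_k)$ on this ball satisfies
$\|x_k'-x_k-s_kd\|^2=o(s_k^2)$. For large $k$ it is an interior point, and so
$v_k':=v_k-(x_k'-x_k-s_kd)/s_k\in\partial g(x_k')$. In the special case
$\langle v_k,d\rangle=g'(z;d)$, which gives \eqref{eq:flat}.
\end{proof}

The following relation is a part of \cite[Theorem~2.1]{LMY18}. We include a short
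proof.

\begin{proposition}\label{prop:end}
Let $C$ be a nonempty compact convex set with support function $\sigma$, and let
$A=\bigcup_{\sigma(p)>0}\partial\sigma(p)$. Then
$A\subseteq\eset C\subseteq\cl A$.
\end{proposition}
\begin{proof}
If $\langle v,p\rangle=\sigma(p)>0$, then $\lambda v\notin C$ for $\lambda>1$. Now
let $v\in\eset C$ and $\lambda>1$. Let $y$ be the projection of $\lambda v$ onto
$C$, and put $p=\lambda v-y\ne0$. Then $y\in\partial\sigma(p)$ and
$\lambda\sigma(p)\ge\langle\lambda v,p\rangle=\sigma(p)+\|p\|^2$, so $\sigma(p)>0$
and $y\in A$. Finally, $y\to v$ as $\lambda\downarrow1$.
\end{proof}

\section{Outer limits for pointwise minima via the level set}

We say that the pieces of $f$ have \emph{separated faces} at $\bar x$ if
\begin{equation}\label{eq:sep}
\aff F_i(p)\,\cap\,\co\bigcup_{j\in I(0,p)\setminus\{i\}}F_j(p)=\emptyset
\qquad\text{for every admissible }(p,i).
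\end{equation}
This condition involves only the sets $C_i$. It is void for one piece, and it holds
for two smooth pieces with different gradients. The proof of
Theorem~\ref{thm:generic} shows that it holds for almost all translates of any
given sets $C_i$.

A \emph{separator} for an admissible pair $(p,i)$ is a pair $(d,c)\in\Sph\times\R$
such that
\[
\langle v,d\rangle=c\quad\forall v\in F_i(p),\qquad
\langle v,d\rangle>c\quad\forall v\in F_j(p),\ j\in I(0,p)\setminus\{i\}.
\]
Under \eqref{eq:sep} every admissible pair has a separator. If $I(0,p)=\{i\}$, take
$(p,h(p))$. Otherwise separate the two sets in \eqref{eq:sep} strictly, and note
that a linear function bounded above on an affine set is constant on it.

The part of $\Lambda(z)$ that is due to the $i$th piece alone, and its limit along
the level set, are
\[
\Lambda_i(z)=\bigcup_{\substack{p\in\Sph,\ f'(z;p)>0\\ I(z,p)=\{i\}}}
\Argmax_{v\in\partial f_i(z)}\langle v,p\rangle,\qquad
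E_i=\Limsup_{\substack{z\to\bar x\\ f(z)=f(\bar x)}}\Lambda_i(z).
\]
We shall compare $E_i$ with
\[
K_i=\Limsup_{\substack{x\to\bar x,\ f(x)>f(\bar x)\\ I(x)=\{i\}}}\partial f_i(x).
\]
Both are compact subsets of $C_i$, possibly empty. We begin with two consequences of
the existence of a separator.

\begin{lemma}\label{lem:cone}
Let $(d,c)$ be a separator for an admissible pair $(p,i)$. There is
$\theta_0\in(0,1)$ with the following property. If $x_k\to_p0$, $i\in I(x_k)$ and
$r_k=o(\|x_k\|)$, then for all large $k$
\[
I(x_k+u)=\{i\}\qquad\text{whenever}\quad 0<\|u\|\le r_k,\quad
\langle u,d\rangle\ge\theta_0\|u\| .
\]
\end{lemma}
\begin{proof}
By compactness there are $\theta_0\in(0,1)$ and $\kappa>0$ such that
$\langle b-a,u\rangle\ge2\kappa\|u\|$ whenever
$\langle u,d\rangle\ge\theta_0\|u\|$, $a\in F_i(p)$, $b\in F_j(p)$ and
$j\in I(0,p)\setminus\{i\}$. By Proposition~\ref{prop:face}, for each $l\in I$ the
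subgradients of $f_l$ on $x_k+r_k\Ball$ lie within a distance $o(1)$ of $F_l(p)$.
For $j$ as above and large $k$, the mean value theorem applied to $f_i$ and to $f_j$
gives
\[
(f_j-f_i)(x_k+u)\ge(f_j-f_i)(x_k)+\kappa\|u\|>0 .
\]
For $j\notin I(0,p)$ we have
$(f_j-f_i)(x_k+u)=(\sigma_j(p)-\sigma_i(p)+o(1))\|x_k\|>0$, uniformly in
$\|u\|\le r_k$.
\end{proof}

\begin{lemma}\label{lem:easy}
Let $(d,c)$ be a separator for an admissible pair $(p,i)$. If $h(p)>0$ or $c>0$,
then $F_i(p)\subseteq\cl\Lambda_i(0)\subseteq E_i$.
\end{lemma}
\begin{proof}
Every $v\in F_i(p)=\partial\sigma_i(p)$ maximises $\langle\cdot,d\rangle$ on this
set. Proposition~\ref{prop:move}, applied to $\sigma_i$ at $p$, gives
$p_k=p+s_kd+o(s_k)$ and $v_k\in F_i(p_k)$ with $v_k\to v$. For every $j$,
\[
\sigma_j(p_k)=\sigma_j(p)+s_k\max_{b\in F_j(p)}\langle b,d\rangle+o(s_k).
\]
Hence $0<\sigma_i(p_k)<\sigma_j(p_k)$ for $j\ne i$ and large $k$. Thus
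$v_k\in\Lambda_i(0)$.
\end{proof}

Next we show that the points where several pieces are active can be ignored.

\begin{lemma}\label{lem:ties}
Under \eqref{eq:sep} we have $E_i\subseteq K_i$ for all $i$, and
$\out f(0)=\bigcup_{i\in I}K_i$.
\end{lemma}
\begin{proof}
Let $f(z)=0$, and let $e\in\Lambda_i(z)$ correspond to a direction $p$.
Proposition~\ref{prop:move} gives points $x_k=z+s_kp+o(s_k)$ and subgradients of
$f_i$ at these points that tend to $e$. Since $f'(z;p)>0$ and $I(z,p)=\{i\}$, we
have $f(x_k)>0$ and $I(x_k)=\{i\}$ for large $k$. A diagonal argument yields
$E_i\subseteq K_i$.

Clearly $K_i\subseteq\out f(0)$. Conversely, let $x_k\to0$, $f(x_k)>0$,
$v_k\in\partial f(x_k)$ and $v_k\to v$. Passing to a subsequence, we may assume that
$x_k\to_p0$ and that a fixed index $i$ belongs to all $I(x_k)$. Then
$v_k\in\partial f_i(x_k)$, the pair $(p,i)$ is admissible, and $v\in F_i(p)$. Take a
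separator $(d,c)$ and put $s_k=f(x_k)/k=o(\|x_k\|)$. The mean value theorem and
Proposition~\ref{prop:face} give $f_i(x_k+s_kd)-f_i(x_k)=cs_k+o(s_k)$, while
$\langle v_k,d\rangle\to c$. So Proposition~\ref{prop:move} provides
$x_k'=x_k+s_kd+o(s_k)$ and $v_k'\in\partial f_i(x_k')$ with $v_k'\to v$. For large
$k$ we have $f(x_k')\ge f(x_k)-O(s_k)>0$, and $I(x_k')=\{i\}$ by
Lemma~\ref{lem:cone}. Hence $v\in K_i$.
\end{proof}

The next lemma is the core of the argument. It moves an element of $K_i$ along its
ray: outwards as far as $C_i$ permits, and inwards until $E_i$ is met. As in
Ekeland's principle \cite{Ek}, we minimise a function perturbed by a small conical
penalty. Our penalty is asymmetric, which forces the minimiser into the cone of
Lemma~\ref{lem:cone}, where the $i$th piece stays active.

\begin{lemma}\label{lem:ray}
Assume \eqref{eq:sep} and let $v\in K_i$.
\begin{enumerate}
\item[(a)] If $0<\mu<1$ and $v/\mu\in C_i$, then $v/\mu\in K_i$.
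\item[(b)] If $\mu>1$, then $v/\mu\in K_i$ or $v\in[1,\mu]E_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $x_k\to_p0$ and $v_k\in\partial f_i(x_k)$ with $f(x_k)>0$, $I(x_k)=\{i\}$ and
$v_k\to v$. Then $(p,i)$ is admissible and $v\in F_i(p)$. Let $(d,c)$ be a
separator.

In case (a) we have $h(p)/\mu=\langle v/\mu,p\rangle\le h(p)$, so $h(p)=0$. Then
$v/\mu\in F_i(p)$, so $c/\mu=c$ and $c=0$. In case (b), if $h(p)>0$ or $c>0$, then
$v\in E_i$ by Lemma~\ref{lem:easy} and we are done. We may therefore assume that
\begin{equation}\label{eq:reduce}
h(p)=0,\qquad c=0\ \text{ in case (a)},\qquad c\le0\ \text{ in case (b)}.
\end{equation}
In both cases $v/\mu\in[0,1]C_i=\partial f_i^+(0)$.

Fix $\varepsilon>0$ and $\theta\in(\theta_0,1)$, with $\theta_0$ from
Lemma~\ref{lem:cone}. The sublinear function
$\gamma(u)=\|u\|-\theta\langle d,u\rangle$ satisfies
$\gamma(u)\ge(1-\theta)\|u\|$, and its subgradients have norm at most $2$. Put
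$t_k=\|x_k\|$ and let $u_k$ minimise
\[
\Phi_k(u)=\mu f_i^+(x_k+u)-\langle v_k,u\rangle+\varepsilon\gamma(u)
\]
on $t_k\Ball$. Uniformly on this ball,
$\mu f_i^+(x_k+u)\ge\langle v,x_k+u\rangle-o(t_k)$. Since $\langle v,p\rangle=0$ and
$v_k\to v$, it follows that $\Phi_k(u)\ge\varepsilon(1-\theta)\|u\|-o(t_k)$. On the
other hand, $\Phi_k(0)=\mu f(x_k)=o(t_k)$. Therefore $u_k=o(t_k)$. In particular,
$z_k:=x_k+u_k\to_p0$, and for large $k$ the minimum is interior. The optimality
condition reads
\begin{equation}\label{eq:opt}
\rho_ky_k\in v_k-\varepsilon\,\partial\gamma(u_k),\qquad
y_k\in\partial f_i(z_k),\quad\rho_k\in[0,\mu],
\end{equation}
where $\rho_k=\mu$ if $f_i(z_k)>0$ and $\rho_k=0$ if $f_i(z_k)<0$. Passing to a
subsequence, we may assume that $\rho_k\to\rho$, that $y_k\to y\in F_i(p)$, and that
the sign of $f_i(z_k)$ is constant. Then $\|\rho y-v\|\le2\varepsilon$. We claim
that
\begin{equation}\label{eq:claim}
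\rho y\in\mu K_i\ \text{ in case (a)},\qquad
\rho y\in\mu K_i\cup[1,\mu]E_i\ \text{ in case (b)}.
\end{equation}
These sets are compact and independent of $\varepsilon$, so the claim implies the
lemma.

If $u_k=0$ for infinitely many $k$, then $\rho=\mu$ and $y\in K_i$, as required.
Otherwise we may assume that $u_k\ne0$ and
\[
\frac{u_k}{\|u_k\|}\to\hat u,\qquad
\frac{f_i(z_k)-f_i(x_k)}{\|u_k\|}\to\Delta .
\]
In the limit \eqref{eq:opt} becomes
\begin{equation}\label{eq:lim}
\rho y=v-\varepsilon(\hat u-\theta d).
\end{equation}
Applying \eqref{eq:sub} at $x_k$ and at $z_k$ we get
$\langle v,\hat u\rangle\le\Delta\le\langle y,\hat u\rangle$. The scalar product of
\eqref{eq:lim} with $\hat u$ now gives
\begin{equation}\label{eq:strict}
\rho\Delta\le\rho\langle y,\hat u\rangle
=\langle v,\hat u\rangle-\varepsilon\gamma(\hat u)<\Delta .
\end{equation}
If $f_i(z_k)\le0$, then $\Delta\le0$, and \eqref{eq:strict} forces $\Delta<0$ and
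$\rho>1$; in particular $f_i(z_k)$ cannot be negative. This leaves two
possibilities:
\begin{enumerate}
\item[(I)] $f_i(z_k)>0$ and $\rho=\mu$;
\item[(II)] $f_i(z_k)=0$, $\Delta<0$ and $1<\rho\le\mu$, which occurs only in case (b).
\end{enumerate}
In case (b) we thus have $\rho>1$, so by \eqref{eq:reduce} the inequality
$(1-\rho)c\ge0$ holds in both cases. The scalar product of \eqref{eq:lim} with $d$
gives
\[
\varepsilon(\langle\hat u,d\rangle-\theta)=(1-\rho)c\ge0 .
\]
Hence $\langle\hat u,d\rangle\ge\theta>\theta_0$, and Lemma~\ref{lem:cone} shows
that $I(z_k)=\{i\}$ for large $k$.

Under (I) this means that $y\in K_i$, and \eqref{eq:claim} follows. Under (II) we
have $f(z_k)=0$ and $f=f_i$ near $z_k$. By \eqref{eq:strict},
$\langle y,\hat u\rangle<0$, so $y\ne0$. For large $k$ let $\tau_k\ge1$ be the
largest number with $\tau_ky_k\in\partial f_i(z_k)$. These numbers are bounded, and
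we may assume that $\tau_k\to\tau$. By Proposition~\ref{prop:end},
\[
\tau_ky_k\in\eset\partial f_i(z_k)\subseteq\cl\Lambda_i(z_k),
\]
so $\tau y\in E_i$. Applying \eqref{eq:sub} to the subgradients $\tau_ky_k$ and
using \eqref{eq:strict}, we obtain
$\tau\langle y,\hat u\rangle\ge\Delta>\rho\langle y,\hat u\rangle$. Thus
$1\le\tau<\rho\le\mu$, and $\rho y=(\rho/\tau)\,\tau y\in[1,\mu]E_i$. This proves
\eqref{eq:claim}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be a finite minimum \eqref{eq:min} of lower-$C^1$ functions with separated
faces at $\bar x$, and let
\[
R=\bigcup_{i\in I(\bar x)}\Bigl(\partial f_i(\bar x)\cap\,[1,\infty)
\Limsup_{\substack{z\to\bar x\\ f(z)=f(\bar x)}}\Lambda_i(z)\Bigr).
\]
\begin{enumerate}
\item[(i)] We have $\cl\Lambda(\bar x)\subseteq R\subseteq\out f(\bar x)$.
\item[(ii)] If $v\in\out f(\bar x)\setminus R$, then the whole segment $[0,v]$ lies
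in $\out f(\bar x)$.
\item[(iii)] The function $f$ has a local error bound at $\bar x$ if and only if
$0\notin\out f(\bar x)$. In this case
\[
\out f(\bar x)=R .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In our notation $R=\bigcup_i(C_i\cap[1,\infty)E_i)$.

(i) By Lemma~\ref{lem:easy}, $\Lambda(0)$ lies in the closed set
$\bigcup_iE_i\subseteq R$. By Lemmas~\ref{lem:ties} and~\ref{lem:ray}(a),
$C_i\cap[1,\infty)E_i\subseteq K_i\subseteq\out f(0)$.

(ii) By Lemma~\ref{lem:ties}, $v\in K_i\subseteq C_i$ for some $i$, and so
$v\notin[1,\infty)E_i$. Lemma~\ref{lem:ray}(b) gives $v/\mu\in K_i$ for all $\mu>1$.
Since $K_i$ is closed, it contains $[0,v]$.

(iii) If $0\notin\out f(0)$, then $\Er f(0)>0$ by \eqref{eq:er}, and $\out f(0)=R$
by (i) and (ii). It remains to show that $0\in\out f(0)$ implies $\Er f(0)=0$.

By Lemma~\ref{lem:ties} there are an index $i$, points $x_k\to_p0$ with
$I(x_k)=\{i\}$ and $\alpha_k:=f(x_k)>0$, and subgradients
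$v_k\in\partial f_i(x_k)$ with $v_k\to0$. Let $(d,c)$ be a separator for $(p,i)$ and
put $t_k=\|x_k\|$. Since $0\in F_i(p)$, we have $h(p)=c=0$ and $\alpha_k=o(t_k)$. By
\eqref{eq:sub} there are $\delta_k\to0$ such that
\[
f_i(x_k+u)\ge\alpha_k-\delta_k\|u\|\qquad\forall u\in t_k\Ball .
\]
Enlarging $\delta_k$, we may assume that $\delta_k\ge\sqrt{\alpha_k/t_k}$. Then
$r_k=\alpha_k/(3\delta_k)$ satisfies $r_k=o(t_k)$ and $\alpha_k=o(r_k)$. Choose
$\eta\in(0,1)$ such that $\langle u,d\rangle\ge\theta_0\|u\|$ for all
$u\in d+\eta\Ball$. For large $k$, Lemma~\ref{lem:cone} gives
$f=f_i\ge\alpha_k/3>0$ on $x_k+r_k(d+\eta\Ball)$. Hence
$\dist(x_k+r_kd,S)\ge\eta r_k$. On the other hand, the mean value theorem and
Proposition~\ref{prop:face} give $f(x_k+r_kd)=\alpha_k+cr_k+o(r_k)=o(r_k)$. Thus
$\Er f(0)=0$.
\end{proof}

For one piece, condition \eqref{eq:sep} is void, and by Proposition~\ref{prop:end}
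the sets $\Lambda(z)$ and $\eset\partial f(z)$ have the same closure. This gives the
following.

\begin{corollary}\label{cor:single}
Formula \eqref{eq:single} holds for every lower-$C^1$ function that has a local
error bound at $\bar x$.
\end{corollary}

Theorem~\ref{thm:main} also yields a representation by index sets in the style of
\cite{CHLP}. Let $f_i=\max_{j\in J_i}g_{ij}$, where $J_i$ is finite and
$g_{ij}\in C^1(X)$, and let $J_i(z)=\{j\in J_i\,|\,g_{ij}(z)=f_i(z)\}$. For
$i\in I(z)$ let $\D_i(z)$ consist of the nonempty sets $D\subseteq J_i(z)$ for which
the system
\[
\begin{cases}
\langle\nabla g_{ij}(z),q\rangle=1,& j\in D,\\
\langle\nabla g_{ij}(z),q\rangle<1,& j\in J_i(z)\setminus D,\\
\max_{j\in J_l(z)}\langle\nabla g_{lj}(z),q\rangle>1,& l\in I(z)\setminus\{i\}
\end{cases}
\]
has a solution $q$. For $i\notin I(z)$ put $\D_i(z)=\emptyset$. Let $\D_i^*$ consist
of the sets that belong to $\D_i(z_k)$ for all terms of some sequence
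$z_k\to\bar x$ with $f(z_k)=f(\bar x)$.

\begin{corollary}\label{cor:index}
If $f=\min_i\max_jg_{ij}$ has separated faces and a local error bound at $\bar x$,
then
\[
\out f(\bar x)=\bigcup_{i\in I(\bar x)}\ \bigcup_{D\in\D_i^*}
\Bigl(\partial f_i(\bar x)\cap[1,\infty)\co\{\nabla g_{ij}(\bar x)\,|\,j\in D\}\Bigr).
\]
\end{corollary}
\begin{proof}
Scale each direction in the definition of $\Lambda_i(z)$ so that $f'(z;q)=1$. This
gives $\Lambda_i(z)=\bigcup_{D\in\D_i(z)}\co\{\nabla g_{ij}(z)\,|\,j\in D\}$. There
are finitely many sets $D$ and the gradients are continuous, so
$E_i=\bigcup_{D\in\D_i^*}\co\{\nabla g_{ij}(\bar x)\,|\,j\in D\}$.
\end{proof}

We test the formula on the two functions for which \eqref{eq:ERS} is shown to be
strict in \cite[Examples~3 and~5]{ERS}. The first of them originates in \cite{CHLP}.

\begin{example}\label{eg:known}
Let $a=(1,1)^T$ and
$f(x)=\max\{\|x\|^2+\frac12\langle a,x\rangle,\ \langle a,x\rangle\}$ on $\R^2$.
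Here $\partial f(0)=[a/2,a]$ does not contain zero, so $f$ has a local error bound,
and $\Lambda(0)=\{a\}$. The level set is a circle through the origin, and at its
other points only the first function is active. The limit of the end sets is
therefore $\{a/2,a\}$, and radial stretching gives $\out f(0)=[a/2,a]$. Both steps
are needed here. The two Hessian forms differ in every direction, so $\{1,2\}$ is
not a second-order index set in the sense of \cite[Definition~3.4]{Cam}, and
formula (13) of that paper produces no inner point of the segment.

Now let $f=\min\{f_1,f_2\}$ with $f_1(x)=x_1-\|x\|^2/4$ and
$f_2(x)=\|x\|^2-2x_1$. The gradients $(1,0)^T$ and $(-2,0)^T$ at the origin are
distinct and nonzero, so Theorem~\ref{thm:main}(iii) applies. We have
$\Lambda(0)=\emptyset$. Away from the origin, $f_2=2x_1>0$ on the circle
$\{f_1=0\}$ and $f_1=x_1/2>0$ on the circle $\{f_2=0\}$. Hence $E_1=\{(1,0)^T\}$,
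$E_2=\{(-2,0)^T\}$ and $\out f(0)=E_1\cup E_2$.
\end{example}

The next example shows that each hypothesis of the equality $\out f(\bar x)=R$ is
needed. Without either of the first two, the first-order data on the level set do
not determine the outer limit at all.

\begin{example}\label{eg:hyp}
(a) The function $f(x)=x+x^2\sin(1/x)$, $f(0)=0$, is locally Lipschitz and
differentiable, so it belongs to the class treated in \cite{ERS}, but it is not
lower-$C^1$. It has a local error bound at zero. Near zero it has the same level
set $\{0\}$, and the same derivative there, as the function $x$. Yet
$\out f(0)=[0,2]$.

(b) Let $\zeta(t)=e^{-1/t}$ for $t>0$ and $\zeta(t)=0$ otherwise, and let
\[
f_\pm(x)=\min\{x_1+|x_2|,\ x_1\pm\zeta(x_1)\}.
\]
Both functions have a local error bound at zero, and \eqref{eq:sep} fails. They
share the level set $\{x_1=0\}$, along which their data agree to all orders.
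However, $\out f_-(0)=\{(1,0)^T\}$ and $\out f_+(0)=\{1\}\times[-1,1]$.

(c) For $f(x)=x^2$ there is no error bound at zero, $R=\emptyset$ and
$\out f(0)=\{0\}$.
\end{example}

For a convex function the error bound can be dispensed with, provided that we use
the normal cone $N_S$ of the sublevel set.

\begin{theorem}\label{thm:convex}
For every convex function $f:\R^n\to\R$ and every $\bar x\in\R^n$,
\[
\out f(\bar x)=\partial f(\bar x)\cap
\Limsup_{\substack{z\to\bar x\\ f(z)=f(\bar x)}}
\bigl(N_S(z)\setminus[0,1]\partial f(z)\bigr).
\]
\end{theorem}
\begin{proof}
Again let $\bar x=0$ and $f(0)=0$. Both sides lie in $\partial f(0)$, so fix
$v\in\partial f(0)$. The projection $P=(\mathrm{Id}+N_S)^{-1}$ and the proximal
mapping $Q=(\mathrm{Id}+\partial f^+)^{-1}$ are single-valued and continuous on
$\R^n$ \cite[Theorem~2.26]{RW}. Since $f^+=0$ on $S$, we have
$\partial f^+(x)\subseteq N_S(x)$ for $x\in S$. As $v\in\partial f^+(0)$, this gives
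$P(v)=Q(v)=0$.

Suppose that $x_k\to0$, $f(x_k)>0$, $v_k\in\partial f(x_k)$ and $v_k\to v$. Put
$z_k=P(x_k+v_k)$ and $w_k=x_k+v_k-z_k\in N_S(z_k)$. Then $z_k\to0$, $w_k\to v$, and
\[
\langle w_k,x_k-z_k\rangle\ge f(x_k)-f(z_k)+\|x_k-z_k\|^2>f^+(x_k)-f^+(z_k)>0 .
\]
Thus $w_k\ne0$, so $z_k$ is a boundary point of $S$ and $f(z_k)=0$. The same
inequality shows that $w_k\notin\partial f^+(z_k)=[0,1]\partial f(z_k)$.

Conversely, suppose that $z_k\to0$, $f(z_k)=0$,
$w_k\in N_S(z_k)\setminus\partial f^+(z_k)$ and $w_k\to v$. Put $x_k=Q(z_k+w_k)$ and
$v_k=z_k+w_k-x_k\in\partial f^+(x_k)$. Then $x_k\to0$ and $v_k\to v$. If $x_k\in S$,
then $v_k\in N_S(x_k)$, so $x_k=P(z_k+w_k)=z_k$ and
$w_k=v_k\in\partial f^+(z_k)$, a contradiction. Hence $f(x_k)>0$ and
$v_k\in\partial f(x_k)$.
\end{proof}

\section{Exact representations via the subdifferentials at one point}

We return to the function \eqref{eq:min}, now without assuming \eqref{eq:sep} or an
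error bound. We first record the best bounds that depend on the sets $C_i$ only. For
a maximum of smooth functions the upper one goes back to \cite{CHLP}.

\begin{proposition}\label{prop:bounds}
Let $U$ be the union of the faces $F_i(p)$ over all admissible pairs $(p,i)$. Then
\[
\cl\Lambda(\bar x)\subseteq\out f(\bar x)\subseteq U .
\]
For any given nonempty compact convex sets $C_i$, each of the two bounds is attained
by some lower-$C^1$ pieces with $\partial f_i(\bar x)=C_i$.
\end{proposition}
\begin{proof}
The inclusions follow from \eqref{eq:ERS} and Proposition~\ref{prop:face}. The lower
bound is attained by $f_i=\sigma_i$ \cite[Lemma~2]{ERS}. For the upper one let
$I=\{1,\dots,m\}$ and
\[
f_i(x)=\sigma_i(x)+b_i(\|x\|),\qquad
b_i(t)=t^3\bigl(2-\cos(1/t-2\pi i/m)\bigr),\quad b_i(0)=0 .
\]
The added term is $C^1$, because $b_i'(t)=O(t)$. There are arbitrarily small $t>0$
with $0<b_i(t)<b_j(t)$ for all $j\ne i$. For such $t$ and admissible $(p,i)$ we have
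$f(tp)>0$, $I(tp)=\{i\}$ and $\partial f(tp)=F_i(p)+b_i'(t)p$. Hence
$F_i(p)\subseteq\out f(0)$.
\end{proof}

The two bounds almost always coincide. To prove this we use the theorem on shadow
boundaries due to Ewald, Larman and Rogers \cite{ELR} and Zalgaller \cite{Za}; see
\cite[Section~2.3]{Sch}.
\begin{quote}\itshape
Let $P\subset\R^N$ be a nonempty compact convex set and let $1\le m<N$. For almost
every $m$-dimensional linear subspace $L$, none of the faces
$\Argmax_{w\in P}\langle w,u\rangle$ with $u\in L^\perp\setminus\{0\}$ contains two
distinct points whose difference lies in $L$.
\end{quote}
Results of this type were applied to differences of convex functions in \cite{PR}.
We apply the theorem to the Cayley embeddings of the subdifferentials.

\begin{theorem}\label{thm:generic}
Let $f_1,\dots,f_m$ be lower-$C^1$ on $X$, let $\bar x\in X$, and put
\[
f^a(x)=\min_{1\le i\le m}\bigl(f_i(x)+\langle a_i,x-\bar x\rangle\bigr),\qquad
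a=(a_1,\dots,a_m)\in(\R^n)^m .
\]
For Lebesgue almost every $a$, the inclusion \eqref{eq:ERS} for $f^a$ at $\bar x$ is
an equality. The exceptional null set can be chosen to depend only on the
subdifferentials at $\bar x$ of the active pieces.
\end{theorem}
\begin{proof}
The perturbation does not change which pieces are active at $\bar x$, so we keep our
normalisation, with $I=\{1,\dots,m\}$. The symbols $C_i,\sigma_i,F_i$ refer to the
unperturbed pieces. The perturbed faces are $F_i(p)+a_i$, and we put
$h^a(p)=\min_i(\sigma_i(p)+\langle a_i,p\rangle)$. By Lemma~\ref{lem:easy} and
Proposition~\ref{prop:bounds}, it is enough to show that for almost every $a$ each
admissible pair $(p,i)$ of $f^a$ has a separator $(d,c)$, with $c>0$ if $h^a(p)=0$.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\R^m$, and put
$\mathbf e_0=0$ and $C_0=F_0(p)=\{0\}$. For nonempty $J\subseteq\{0,1,\dots,m\}$ let
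\[
P_J=\co\bigcup_{j\in J}\bigl(C_j\times\{\mathbf e_j\}\bigr)\subset\R^{n+m}.
\]
Define $\pi_a:\R^{n+m}\to\R^n$ by $\pi_a(v,\lambda)=v+\sum_{j=1}^m\lambda_ja_j$. The
map $a\mapsto\ker\pi_a$ is a standard chart of the manifold of $m$-dimensional
subspaces of $\R^{n+m}$. By the quoted theorem, almost every $a$ has the following
property: for all $J$ and all $p\in\Sph$, the map $\pi_a$ is injective on the face
of $P_J$ exposed by $\pi_a^Tp$. Fix such an $a$.

Let $(p,i)$ be admissible for $f^a$. Let $J$ consist of the indices $j\in I$ with
$\sigma_j(p)+\langle a_j,p\rangle=h^a(p)$, together with $0$ if $h^a(p)=0$. If
$J=\{i\}$, then $h^a(p)>0$ and $(p,h^a(p))$ is a separator. Suppose that $|J|\ge2$.
The face $\Gamma$ of $P_J$ exposed by $\pi_a^Tp$ contains
$F_j(p)\times\{\mathbf e_j\}$ for every $j\in J$. Since $\Gamma$ is convex, $\pi_a$
is injective on $\aff\Gamma$ as well. Hence there are $d\in\R^n$ and $s\in\R$ such
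that
\[
\lambda_i+2\sum_{j\in I\setminus\{i\}}\lambda_j
=\langle\pi_a(v,\lambda),d\rangle+s\qquad\forall(v,\lambda)\in\Gamma .
\]
The function $\langle\cdot,d\rangle+s$ thus equals $1$ on $F_i(p)+a_i$, equals $2$
on $F_j(p)+a_j$ for $j\in J\setminus\{0,i\}$, and vanishes at the origin if
$0\in J$. In particular $d\ne0$, and $(d/\|d\|,(1-s)/\|d\|)$ is a separator. If
$h^a(p)=0$, then $s=0$, so its second entry is positive.
\end{proof}

Finally, for a single piece we determine exactly which sets between the two bounds
occur. Radial stretching turns out to be the only further constraint.

\begin{theorem}\label{thm:class}
Let $C\subset\R^n$ be a nonempty compact convex set with support function $\sigma$,
and let $K\subseteq\R^n$. There is a lower-$C^1$ function $f$ with $\partial f(0)=C$
and $\out f(0)=K$ if and only if $K$ is closed,
\begin{equation}\label{eq:class}
\bigcup_{p\in\Sph,\ \sigma(p)>0}\partial\sigma(p)\ \subseteq\ K\ \subseteq
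\bigcup_{p\in\Sph,\ \sigma(p)\ge0}\partial\sigma(p),
\qquad\text{and}\qquad C\cap[1,\infty)K\subseteq K .
\end{equation}
\end{theorem}
\begin{proof}
Necessity follows from Proposition~\ref{prop:bounds} and Lemma~\ref{lem:ray}(a). For
sufficiency denote the first union in \eqref{eq:class} by $A$. If $K=A$, take
$f=\sigma$. Otherwise choose a sequence $v_k\in K\setminus A$, $k\ge1$, that has
every point of $K\setminus A$ as a cluster point. By \eqref{eq:class} there are
$p_k\in\Sph$ with $\langle v_k,p_k\rangle=\sigma(p_k)=0$.

If $v_k=0$, put $\omega_k(w)=\|w\|$ and $N_k=\emptyset$. If $v_k\ne0$, put
$\hat v_k=v_k/\|v_k\|$ and, for $\delta_k\in(0,1]$,
\begin{gather*}
\ell_k(w)=(1+\delta_k)\langle\hat v_k,w\rangle-\delta_k\|v_k\|,\\
\omega_k(w)=\max\{\|w\|,\ell_k(w)\},\qquad N_k=\{w\in C\,|\,\ell_k(w)\ge\|w\|\}.
\end{gather*}
Every $w\in N_k$ satisfies $\|w\|\ge\|v_k\|$ and
$(1+\delta_k)\langle\hat v_k,w\rangle\ge\|w\|$. So for fixed $k$, the outer limit of
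$N_k$ as $\delta_k\downarrow0$ lies in $C\cap[1,\infty)v_k\subseteq K$. We choose
$\delta_k$ so small that $N_k\subseteq K+k^{-1}\Ball$.

Let $\beta:\R^n\to[0,1]$ be smooth, equal to $1$ on $\frac14\Ball$ and supported in
$\frac12\Ball$. Put $t_k=4^{-k}$ and $\beta_k(x)=t_k^3\beta((x-t_kp_k)/t_k)$. These
functions have pairwise disjoint supports. Define
\[
G(x,w)=\langle w,x\rangle-\sum_k\beta_k(x)\omega_k(w),\qquad
g(x)=\max_{w\in C}G(x,w).
\]
The $\omega_k$ are uniformly bounded on $C$, and $\|\nabla\beta_k\|=O(t_k^2)$. Hence
$\nabla_xG(x,w)\to w$ as $x\to0$, uniformly on $C$, and $g$ is lower-$C^1$ with
$g(0)=0$ and $\partial g(0)=C$. The function $G(x,\cdot)$ is concave, so its set
$W(x)$ of maximisers on $C$ is convex. By \eqref{eq:danskin}, the Hausdorff distance
between $\partial g(x)$ and $W(x)$ tends to zero as $x\to0$.

Let $g(x)>0$ and $w\in W(x)$. Unless $\beta_k(x)>0$ and $w\in N_k$ for some $k$, we
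have $G(x,\lambda w)=\lambda g(x)$ for all $\lambda$ near $1$. In that case the
maximality of $w$ gives $w\in\eset C\subseteq\cl A\subseteq K$. In the remaining
case $w\in K+k^{-1}\Ball$, and $k\to\infty$ as $x\to0$. Therefore
$\out g(0)\subseteq K$.

If $v_k\ne0$, let $x_k=t_kp_k+t_k^3(1+\delta_k)\hat v_k$. Then
$\beta_k(x_k)=t_k^3$, and for $w\in C$
\[
G(x_k,w)=t_k\langle w,p_k\rangle
+t_k^3\bigl(\ell_k(w)-\omega_k(w)+\delta_k\|v_k\|\bigr)\le t_k^3\delta_k\|v_k\|,
\]
with equality at $w=v_k$. Thus $g(x_k)>0$ and $v_k\in W(x_k)$.

If $v_k=0$, then $0\in K\subseteq C$, and we let $x_k=t_kp_k$. For
$x\in x_k+t_k^3\Ball$ and $w\in C$ we have
$G(x,w)\le t_k\langle w,p_k\rangle\le0=G(x,0)$, so $g$ vanishes on this ball. Now put
\[
f(x)=g(x)+\sum_{k:\,v_k=0}t_k^4\,\beta\bigl((x-x_k)/t_k^3\bigr).
\]
The sum is $C^1$, and its gradient tends to zero at the origin. Hence $f$ is
lower-$C^1$ and $\partial f(0)=C$. Each summand is supported in the interior of a
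ball on which $g=0$. Adding the sum can therefore contribute only the point $0$ to
the outer limit, and only if $0\in K$. So $\out f(0)\subseteq K$.

On the other hand, $x_k\to0$, $f(x_k)>0$ for every $k$, and
$\dist(v_k,\partial f(x_k))\to0$. This gives $K\setminus A\subseteq\out f(0)$.
Finally, $A\subseteq\out f(0)$ by \eqref{eq:ERS}.
\end{proof}

\end{document}
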